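# Exact bounds on the number of stationary points of piecewise linear objective functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider piecewise linear functions of $n$ variables in abs-normal form with $s\ge n$ absolute values, nested to any depth. For all $n$ and $s$ we determine the exact maximal number of isolated Clarke stationary points, of strict local minimizers, and of nondegenerate saddle points of each index. The index counts the kinks at which the normal growth condition is reversed. For forms whose matrix $Z$ has rank $n$, we also determine the exact maximum of each Betti number of a sublevel set. The upper bounds need no kink qualification, and they are attained by forms that satisfy the Linear Independence Kink Qualification (LIKQ) everywhere.

In any dimension there are fewer than $(1+\sqrt2)^s$ isolated stationary points, and this base is optimal. Nesterov's piecewise linear Rosenbrock variant has $2^{n-1}$ stationary points. We show that a function with the same $n$ and $s$, which is likewise the $\ell_1$ norm after a piecewise linear change of variables, can have on the order of $27^{n/2}/\sqrt n$ isolated ones. This is optimal up to a constant factor.

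**Keywords:** Abs-normal form, Clarke stationarity, normal growth, Morse index, upper bound theorem, cyclic polytope, Betti numbers

## 1 Introduction and assumptions

Nesterov's piecewise linear Rosenbrock variant

$$\varphi_2(x)=\tfrac14|x_1-1|+\sum_{i=1}^{n-1}\big|x_{i+1}-2|x_i|+1\big| \tag{1}$$

is evaluated with $2n-1$ absolute values. It is the $\ell_1$ norm composed with a piecewise linear homeomorphism, so it has a single local minimizer. Nevertheless it has $2^{n-1}$ *stationary* points, that is, points where the Clarke gradient $\partial^C\varphi_2$ contains zero [8]. Griewank and Walther [6] used it to illustrate their conditions of tangential stationarity and normal growth, which discard all of these points except the minimizer.

We ask how far this example is from the worst case. How many stationary points can $s$ absolute values create in $n$ variables? How many of them can have normal growth at all kinks, or have it reversed at exactly $k$ kinks? With arbitrary smooth elementals there is no bound, so the question concerns piecewise linear objectives.

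Under LIKQ, counting signatures gives at most $\binom sn2^{s-n}$ isolated stationary points. For fixed $n$ the true maximum turns out to be of order $2^s s^{\lfloor (n-1)/2\rfloor}$, and we compute it exactly.

The closest earlier results concern ReLU networks. Since $\max(0,z)=(z+|z|)/2$, a network with $s$ hidden neurons has an abs-normal form with $s$ absolute values. Serra et al. [13] bound the number of linear regions of a layered network, sharply for one input. Ergen and Grillo [5] give upper and lower bounds on the Betti numbers of its sublevel sets, which are far apart in intermediate degrees. Those papers fix the layer widths, whereas we fix only $s$ and allow connections that skip layers. Piecewise linear Morse theory for networks is developed in [7, 4], and the analogous theory for complementarity constraints in [9]. Our notion of index is theirs, expressed through the multipliers of [6]. For $n=1$ our extremal functions are variants of the familiar sawtooth [14]. We know of no earlier exact determination of the maxima for general $n$ and $s$.

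Two ideas come from the theory of cubical complexes, whose relation to ReLU networks is described in [11]. Summing $h$-vectors over the cells amounts to Adin's short cubical $h$-vector [1], and cubical $h$-vectors were used to bound face numbers in [2]. The small parameter in our construction is modelled on the deformed cubes of Joswig and Ziegler [10]. These works count faces and involve no objective function. Here the main tasks are to make every vertex stationary, to control the indices, and to account exactly for the behavior at infinity.

The rest of this section fixes notation and tools. Section 2 introduces the index and bounds the number of vertices. Section 3 proves the remaining upper bounds. Section 4 constructs the extremal functions, states the main result as Proposition 4, and returns to Nesterov's example.

### Objectives in abs-normal form

A *form* with $n\ge1$ variables and $s$ switching variables is a system

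$$z=c+Zx+L|z|,\qquad \varphi(x)=\gamma+a^\top x+b^\top|z|, \tag{2}$$

where $L\in\mathbb R^{s\times s}$ is strictly lower triangular. We write $\mathcal F(n,m)$ for the set of forms with

$$s=n+m,\qquad m\ge0,\qquad \operatorname{rank}Z=n .$$

If $\operatorname{rank}Z<n$, translations along $\ker Z$ change $\varphi$ only by constants. There are then no isolated stationary points and no strict local minimizers, so the rank assumption is no restriction when counting them.

### The extremal numbers

For $m,k\ge0$ put

$$A(m,k)=2^m\binom{m+k}{k},\qquad B(m,k)=\sum_{j=0}^mA(j,k),\qquad B(m,-1)=1,$$

and

$$V(n,m)=B\big(m,\lfloor\tfrac{n-1}2\rfloor\big)+B\big(m,\lfloor\tfrac{n-2}2\rfloor\big)-1 .$$

Pascal's rule and induction on $m$ give

$$B(m,k)+B(m,k-1)=2A(m,k). \tag{3}$$

For $m\ge1$, the number $V(n,m)+1$ equals the number of facets of the neighborly cubical $(n+1)$-polytope with $2^s$ vertices in [10, Corollary 19].

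### Tools from polytope theory and topology

Homology is taken over an arbitrary field, and $r_q(X)=\dim\tilde H_q(X)$ denotes the reduced Betti number. We use four standard facts.

**(T1) Upper bound theorem** [12], [15, Section 8.4]. A full-dimensional polyhedron in $\mathbb R^d$ defined by $d+j$ inequalities has at most $U(d,j)$ vertices, where $U(d,0)=U(0,j)=1$ and otherwise

$$U(d,j)=\binom{j+\lfloor d/2\rfloor}{j}+\binom{j+\lfloor (d-1)/2\rfloor}{j}.$$

For $d,j\ge1$, polars of cyclic polytopes attain the bound. Unbounded polyhedra are covered because distinct vertices of $\{y:p_l^\top y\le1\text{ for all }l\}$ give distinct supporting hyperplanes of $\operatorname{conv}\{p_l\}$ that are spanned by points $p_l$. Note that

$$V(n,m)=\sum_{j=0}^m2^j\,U(n-1,j). \tag{4}$$

**(T2) The $h$-vector** [12], [15, Sections 8.3 and 8.4]. Consider a simple $n$-polytope with at most $n+m+1$ facets, and an affine function that is nonconstant on each edge. Let $h_k$ be the number of vertices with exactly $k$ descending edges. Then $h_0=1$, $h_k=h_{n-k}$, and $k\,h_k\le(m+k)\,h_{k-1}$ for $1\le k\le n$.

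**(T3) Morse lemma** [3, Section 2]. Consider a function on a finite polytopal complex that is affine on cells and nonconstant on edges. Up to homotopy, its sublevel sets change only at vertex values, by coning off the descending links of the vertices at that level. The descending link of $v$ is the link of $v$ in the union of the faces on which $v$ is the maximizer.

**(T4) Convex covers.** Let $K_i\subset K_i'$ be two finite families of closed convex polyhedra. Suppose that a subfamily of the first has a common point whenever the corresponding subfamily of the second does. Then $\bigcup K_i\subset\bigcup K_i'$ induces an isomorphism in homology. This follows by induction from the Mayer–Vietoris sequence and the five lemma.

## 2 Vertices and their index

Fix a form in $\mathcal F(n,m)$. For $\sigma\in\{-1,0,1\}^s$ and $\Sigma=\operatorname{diag}(\sigma)$ let

$$z^\sigma(x)=(I-L\Sigma)^{-1}(c+Zx).$$

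The vectors $z(x)$ and $z^\sigma(x)$ coincide as soon as one of them satisfies $|z|=\Sigma z$. Hence the *signature domain*

$$P_\sigma=\{\operatorname{sgn}z=\sigma\}=\{\operatorname{sgn}z^\sigma=\sigma\}$$

is a relatively open polyhedron. For $\tau\in\{-1,1\}^s$ and $T=\operatorname{diag}(\tau)$ we call

$$C_\tau=\{Tz\ge0\}=\{Tz^\tau\ge0\}$$

a *cell*. Its faces are closures of signature domains. On $C_\tau$ the objective agrees with an affine function with gradient $g_\tau=a+(\nabla z^\tau)^\top Tb$. Since $\nabla z^\tau$ has rank $n$, every nonempty face contains a vertex. The *vertices* and *edges* of the form are those of its cells.

Let $x$ have signature $\sigma$ and active set $\alpha=\{i:\sigma_i=0\}$. As in [6], LIKQ holds at $x$ if $\check Z=\nabla z^\sigma_\alpha$ has full row rank. With the strictly lower triangular matrix $M=(I-L\Sigma)^{-1}L$, every cell containing $x$ satisfies

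$$z^\tau=z^\sigma+M(T-\Sigma)z^\tau ,$$

and $T-\Sigma$ is supported on $\alpha$. Thus $\nabla z^\tau_\alpha$ and $\check Z$ differ by an invertible factor. So LIKQ says that the active inequalities of one, and then of every, cell containing $x$ have independent gradients.

For $x'$ near $x$ the inactive signs are fixed. Eliminating the inactive variables gives the localization

$$z_\alpha=\check Z(x'-x)+\check L|z_\alpha|,\qquad \varphi(x')=\varphi(x)+\check a^\top(x'-x)+\check b^\top|z_\alpha|, \tag{5}$$

with $\check L=M_{\alpha\alpha}$. The point $x$ is a vertex exactly when $\operatorname{rank}\check Z=n$.

At a vertex with LIKQ, the matrix $\check Z$ is invertible and $z_\alpha$ is a piecewise linear chart. Define $\lambda$ by tangential stationarity, $\check a+\check Z^\top\lambda=0$, and put $\beta=\check b+\check L^\top\lambda$. Then (5) becomes

$$\varphi(x')=\varphi(x)+\sum_{i\in\alpha}\big(\beta_i|z_i|-\lambda_iz_i\big). \tag{6}$$

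The strict normal growth condition of [6] is $\beta>|\lambda|$.

**Definition 1 (Morse point).** *A vertex with LIKQ is a Morse point of index $k$ if $\beta_i<-|\lambda_i|$ for $k$ active indices and $\beta_i>|\lambda_i|$ for the other $n-k$.*

Equivalently, for each $i\in\alpha$ the two edges along which only $z_i$ leaves zero either both ascend or both descend, and $k$ of these pairs descend.

**Lemma 1 (Stationary points).** *If a signature domain contains a stationary point, then all its points are stationary and $\varphi$ is constant on it. In particular, isolated stationary points are vertices. Every Morse point $x$ is an isolated stationary point, and $0\in\operatorname{int}\partial^C\varphi(x)$.*

*Proof.* The Clarke gradient at $x$ is the convex hull of the $g_\tau$ over the full-dimensional cells containing $x$. It therefore depends only on the signature of $x$. If $x'$ has the same signature, each such $g_\tau$ satisfies $g_\tau^\top(x'-x)=\varphi(x')-\varphi(x)$. This proves the first two assertions.

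Let $x$ be a Morse point. For $\tau\in[-1,1]^\alpha$ let $\mu(\tau)$ solve

$$\mu=\operatorname{diag}(\tau)(\check b+\check L^\top\mu).$$

By (5), the limiting gradients at $x$ are $\check a+\check Z^\top\mu(\tau)$ with $\tau\in\{-1,1\}^\alpha$. By triangularity, $\mu(\tau)$ is affine in each $\tau_i$ separately, so it lies in the convex hull of its values at the corners of the cube. Every $\mu$ near $\lambda$ satisfies $|\mu|<|\check b+\check L^\top\mu|$ and hence equals $\mu(\tau)$ for some $\tau$ in the cube. Thus $0=\check a+\check Z^\top\lambda$ is interior to $\partial^C\varphi(x)$. By (6), $\varphi$ is nonconstant on every other signature domain near $x$, so $x$ is isolated. $\square$

**Definition 2 (Generic form).** *A form is generic if LIKQ holds everywhere and, for each $\tau\in\{-1,1\}^s$, the vector $g_\tau$ is not in the span of any $n-1$ of the vectors*

$$\nabla z_1^\tau,\ \dots,\ \nabla z_s^\tau,\ \textstyle\sum_i\tau_i\nabla z_i^\tau .$$

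A generic objective is nonconstant on every edge, and hence on every signature domain of positive dimension.

**Lemma 2 (Perturbation).** *For fixed $Z,L,b$, the form is generic for almost all $(a,c)$. A sufficiently small perturbation of $(a,c)$ to a generic form decreases neither the number of vertices nor the number of Morse points of any index. The perturbed form has a Morse point of index $0$ near each strict local minimizer of the original one.*

*Proof.* Suppose the active rows of $\nabla z^\sigma$ are dependent. Then some combination of the active components of $z^\sigma$ is independent of $x$ and is a nonzero linear function of $c$. So $P_\sigma$ is empty for $c$ outside a hyperplane. The condition on the $g_\tau$ excludes finitely many proper affine subspaces of vectors $a$.

Let $x$ be a vertex, and replace $c$ by $c+\delta$. On a fixed neighborhood of $x$, the first equation in (5) only acquires a constant term of order $\|\delta\|$. Read on all of $\mathbb R^n$, this equation is a switching system of rank $n$, so it has a vertex. That vertex solves one of finitely many nonsingular linear systems and lies within $O(\|\delta\|)$ of $x$. It is therefore a vertex of the perturbed form.

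A Morse point solves the nonsingular system $z^\sigma_\alpha=0$. It persists with the same signature, and $\lambda$ and $\beta$ vary continuously.

Finally, a small ball around a strict local minimizer still contains a local minimizer after the perturbation. By genericity this is a vertex all of whose edges ascend. $\square$

**Proposition 1 (Number of vertices).** *A form in $\mathcal F(n,m)$ has at most $V(n,m)$ vertices.*

*Proof.* By Lemma 2 we may assume LIKQ everywhere. Each vertex then has $n$ active indices, and the last one is $i=n+j$ for some $0\le j\le m$.

Fix $i$. The functions $z_1^\tau,\dots,z_i^\tau$ depend only on $\tau_1,\dots,\tau_{i-1}$. Consider the $2^{i-1}$ polyhedra

$$\{x:\ \tau_lz_l^\tau(x)\ge0\ \text{ for } l<i,\quad z_i^\tau(x)=0\}.$$

A vertex with last active index $i$ is a vertex of $2^{n-1}$ of them. By LIKQ, each of those has dimension $n-1$, and within its hyperplane it is defined by $n-1+j$ inequalities. By (T1) there are at most $2^{j}U(n-1,j)$ vertices with last active index $i$. Now sum over $j$ and use (4). $\square$

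## 3 Upper bounds for saddles and sublevel sets

### The doubled problem

Unbounded cells prevent a direct use of (T2). We remove them at the price of one more switching variable.

Let the form be generic and put $N(x)=\|z(x)\|_1$. Since $Zx=z-L|z|-c$ and $\operatorname{rank}Z=n$, we have $\|x\|=O(1+N(x))$. Choose $R$ larger than the values of $N$ at all vertices and larger than the constant terms of all affine pieces of $N$. Define

$$D=\{x:N(x)\le R\},\qquad S=\{(z_0,x):|z_0|+N(x)=R\}.$$

Along a ray from the origin, $N$ increases strictly wherever it exceeds those constant terms. Each ray therefore meets $\{N=R\}$ exactly once, and $D$ is a ball. The set $S$ consists of two copies of $D$ glued along the boundary, so it is an $n$-sphere. We regard $\varphi$ as a function on $S$.

The signs of $z_0,\dots,z_s$ divide $S$ into $2^{s+1}$ cells, each a copy of some $C_\tau\cap D$. At every point of such a cell the active inequalities are independent. Otherwise, by LIKQ, $N$ would equal $R$ on a whole face of $C_\tau$, including one of its vertices. So every nonempty cell is a simple $n$-polytope with at most $n+m+1$ facets. By Definition 2, $\varphi$ is nonconstant on all its edges.

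Let $\bar h_k$ be $2^{-n}$ times the sum of $h_k$ over the cells of $S$. For a single cell, (T2) gives

$$h_k\le\binom{m+k}k,\qquad h_k-h_{k-1}\le\frac mk\,h_{k-1}\le\binom{m+k}k-\binom{m+k-1}{k-1}.$$

These bounds also hold for empty cells. Since $2^{s+1-n}=2^{m+1}$, we obtain

$$\bar h_k=\bar h_{n-k},\qquad \bar h_k\le2A(m,k),\qquad \bar h_k-\bar h_{k-1}\le2A(m,k)-2A(m,k-1). \tag{7}$$

Grouping terms in pairs from the top and then using (3) yields, for $0\le q\le n$,

$$E_q\equiv\sum_{k=0}^q(-1)^{q-k}\bar h_k-(-1)^q\ \le\ \sum_{k=0}^q(-1)^{q-k}\,2A(m,k)-(-1)^q=B(m,q). \tag{8}$$

At a vertex $v$ of $S$, exactly $n$ of the coordinates $z_0,\dots,z_s$ vanish. The $2^n$ adjacent cells correspond to the orthants in these coordinates, and the $2n$ edges come in $n$ opposite pairs. Call $v$ *critical of index $k$* if $k$ pairs descend and the other $n-k$ pairs ascend.

The descending link of $v$ is the join of $n$ sets, each with zero, one or two points. It is a $(k-1)$-sphere if $v$ is critical of index $k$, and a cone otherwise. By (T3), a critical vertex of index $k$ attaches a $k$-cell, and the other vertices leave the homotopy type unchanged.

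Let $\kappa_k^S$ be the number of critical vertices of index $k$. The contribution of $v$ to the polynomial $\sum_k\bar h_k\xi^k$ is a product of $n$ factors. The factor of a pair of edges is $1$, $(1+\xi)/2$ or $\xi$, according as none, one or both descend. Therefore

$$\sum_k\bar h_k\xi^k=\sum_k\kappa_k^S\xi^k+(1+\xi)W(\xi), \tag{9}$$

where the polynomial $W$ has nonnegative coefficients.

### Morse points of given index

**Proposition 2 (Saddle bounds).** *Let $\kappa_k$ be the number of Morse points of index $k$ of a form in $\mathcal F(n,m)$. Then*

$$\kappa_k\le A(m,\min\{k,n-k\}).$$

*If $n=2k$, then moreover $\kappa_k\le B(m,k-1)$.*

*Proof.* By Lemma 2 we may assume the form generic. Every Morse point lies in the interior of $D$ and so appears twice in $S$. Hence $2\kappa_k\le\kappa^S_k\le\bar h_k$, and the first bound follows from (7).

Let $n=2k$. Setting $\xi=-1$ in (9) gives $\sum_i(-1)^i\bar h_i=\chi(S)=2$. By the symmetry in (7), this says $\bar h_k=2E_{k-1}$. Now apply (8). $\square$

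### Betti numbers

**Lemma 3 (Homology from Morse points).** *Let the form be generic, let $X=\{\varphi\le t\}$, and let $q\ge0$. Then $r_q(X)$ is at most the number of Morse points of index $q+1$ with value above $t$. Equality holds if all Morse points above $t$ have this index.*

*Proof.* If $X$ is empty, the inequality is trivial. In that case $\varphi$ attains its minimum at a Morse point of index $0$, so the hypothesis for equality fails.

Let $X$ be nonempty. For large $R$, (T4) applied to the sets $C_\tau\cap X\cap D\subset C_\tau\cap X$ gives

$$\tilde H_q(X)\cong\tilde H_q(X\cap D)\cong H_{q+1}(D,X\cap D).$$

We apply (T3) to the complex $D$. A vertex $v$ on its boundary lies on an unbounded edge of the form. If $\varphi$ decreases outwards along that edge, then $\varphi(v)<t$ for large $R$. Otherwise the inward edge at $v$ descends. It has no opposite edge in $D$, so the descending link of $v$ is a cone.

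Thus, up to homotopy, $D$ arises from $X\cap D$ by attaching one $k$-cell for each Morse point of index $k$ above $t$. Both assertions follow. $\square$

**Proposition 3 (Betti bounds).** *Every sublevel set $X=\{\varphi\le t\}$ of a form in $\mathcal F(n,m)$ satisfies*

$$r_q(X)\le\min\{B(m,q),\ A(m,n-1-q)\}\qquad\text{for }0\le q\le n-1 .$$

*Proof.* We may assume $X\ne\emptyset$. Suppose first that the form is generic. The second bound follows from Lemma 3 and Proposition 2.

For the first bound, take $R$ large and let $Y=\{\varphi\le t\}\subset S$. The map $z_0\mapsto|z_0|$ retracts $Y$ onto a copy of $X\cap D$, so $r_q(X)\le r_q(Y)$. Since $S$ is an $n$-sphere, we have $H_0(S,Y)=0$ and $\dim H_k(S,Y)=r_{k-1}(Y)$ for $1\le k\le n-1$. Adding the strong Morse inequalities for $Y$ and for $(S,Y)$, and using (9), we get

$$
\begin{aligned}
r_q(Y)+(-1)^q&=\sum_{k=0}^q(-1)^{q-k}\big(\dim H_k(Y)+\dim H_k(S,Y)\big)\\
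&\le\sum_{k=0}^q(-1)^{q-k}\kappa_k^S\ \le\ \sum_{k=0}^q(-1)^{q-k}\bar h_k .
\end{aligned}
$$

Hence $r_q(X)\le E_q\le B(m,q)$.

Now let the form be arbitrary. An affine function that is bounded below on a nonempty polyhedron attains its minimum. So there are a large cube $K$ and a small $\delta>0$ for which, by (T4), both inclusions in

$$X\cap K\ \subset\ X\ \subset\ X'=\{\varphi\le t+\delta\}$$

are homology isomorphisms. Add $\eta>0$ to each component of $b$, which adds $\eta N$ to $\varphi$. Then perturb $(a,c)$ to obtain a generic form with objective $\hat\varphi$. Since $\|x\|=O(1+N(x))$, this perturbation can be taken so small that

$$\varphi-\eta\ \le\ \hat\varphi\ \le\ \varphi+\eta(1+2N)\qquad\text{on }\mathbb R^n .$$

For small $\eta$, the set $\hat X=\{\hat\varphi\le t+\delta/2\}$ lies between $X\cap K$ and $X'$. The isomorphism $\tilde H_q(X\cap K)\to\tilde H_q(X')$ then factors through $\tilde H_q(\hat X)$, so $r_q(X)\le r_q(\hat X)$. $\square$

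## 4 Extremal objectives and main result

### A sawtooth with variable offsets

Put $d=n-1$. Let $\ell_1,\dots,\ell_s$ be affine functions on $\mathbb R^d$ in *general position*: any $d$ of them have independent linear parts, and no $d+1$ have a common zero. Choose affine coordinates in which $\ell_l(y)=y_l$ for $l\le d$. For $\varepsilon>0$ and $y=(|z_1|,\dots,|z_d|)$, define a form in $\mathcal F(n,m)$ by

$$z_l=x_l\quad(l\le n),\qquad z_{l+1}=\frac{|z_l|-\ell_l(y)}{\varepsilon}\quad(n\le l<s),\qquad \Phi(x)=|z_s|-\ell_s(y). \tag{10}$$

Its vertices are governed by the nested polyhedra

$$Q_j=\{y\in\mathbb R^d:\ \ell_l(y)\ge0\text{ for }l\le d+j\},\qquad 0\le j\le m .$$

For a vertex $v$ of $Q_j$, let $\iota$ be the number of edges of $Q_j$ at $v$ along which $\ell_{n+j}$ decreases. Put $\theta=\operatorname{sgn}\ell_{n+j}(v)$ if $j<m$, and $\theta=-1$ if $j=m$. By general position, $\theta\neq0$.

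**Lemma 4 (All vertices are Morse points).** *For small $\varepsilon$, the form (10) satisfies LIKQ everywhere. Each vertex $v$ of each $Q_j$ gives rise to exactly $2^j$ vertices with last active index $n+j$, and there are no other vertices. These are Morse points of index*

$$\iota+1\ \text{ if }\theta=1,\qquad d-\iota\ \text{ if }\theta=-1 .$$

*Their values satisfy $\varepsilon^{m-j}\Phi=\theta\,\ell_{n+j}(v)+O(\varepsilon)$.*

*Proof.* Fix $i=n+j$ and signs $\tau_1,\dots,\tau_i$. Consider the affine functions $u_l=\tau_lz_l^\tau$ for $l\le i$, which equal $|z_l|$ on the polyhedron $\{u\ge0\}$. With $y=(u_1,\dots,u_d)$ they satisfy

$$u_l=\ell_l(y)+\varepsilon\,\tau_{l+1}u_{l+1}\qquad(n\le l<i).$$

Solving backwards shows that $(y,u_i)$ are affine coordinates on $\mathbb R^n$, and that

$$u_l=\ell_l(y)+O(\varepsilon)\qquad(l<i).$$

Here $O(\varepsilon)$ denotes an affine function of $(y,u_i)$ with coefficients of that order.

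By general position, for small $\varepsilon$ the vertices of $\{u\ge0,\ u_i=0\}$ correspond bijectively to those of $Q_j$. Corresponding vertices have the same active set $J\subset\{1,\dots,i-1\}$, with $|J|=d$, and their $y$-coordinates differ by $O(\varepsilon)$.

Consider a neighborhood of the point corresponding to $v$ in $\{u\ge0\}$. If $j<m$, then $\varepsilon z_{i+1}=u_i-\ell_i(y)$ has sign $-\theta$ and is bounded away from zero. By induction, for $2\le r\le m-j$,

$$\varepsilon^rz_{i+r}=\theta\big(\ell_i(y)-u_i\big)-\sum_{l=1}^{r-1}\varepsilon^l\ell_{i+l}(y)>0 .$$

So all later switching variables are inactive, and the point is a vertex of the form with LIKQ and active set $J\cup\{i\}$. For $j<m$ and for $j=m$ alike,

$$\varepsilon^{m-j}\Phi=\theta\big(\ell_i(y)-u_i\big)-\sum_{l=1}^{m-j}\varepsilon^l\ell_{i+l}(y). \tag{11}$$

This gives the stated value.

Write $\ell_i=\ell_i(v)+\sum_{l\in J}w_l\ell_l$. By general position all $w_l$ are nonzero, and $\iota$ of them are negative. In the coordinates $(u_l)_{l\in J\cup\{i\}}$, the slopes of (11) are $\theta w_l+O(\varepsilon)$ for $l\in J$ and $-\theta+O(\varepsilon)$ for $l=i$. Their signs do not depend on $\tau$. Hence opposite edges ascend or descend together, and the vertex is a Morse point of the stated index.

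Given $j$ and $v$, two choices of $\tau$ yield the same point exactly when they agree at the $j$ indices below $i$ that are not in $J$. This gives $2^j$ vertices. Conversely, any vertex of the form has a last active index $i\ge n$ and is a vertex of one of the sets $\{u\ge0,\ u_i=0\}$. So the list is complete.

Finally, the smallest face of a cell containing a given point also contains a vertex. The active set of that vertex includes the active set of the point, so LIKQ holds everywhere. $\square$

### Two choices of offsets

*Cyclic offsets.* For $d\ge1$ let $p_l=(l,l^2,\dots,l^d)$, and let $o$ be a generic interior point of $\operatorname{conv}\{p_1,\dots,p_{d+1}\}$. The functions $\ell_l(y)=1-(p_l-o)^\top y$ are in general position. The polyhedron $Q_0$ has one vertex, and for $j\ge1$ the polyhedron $Q_j$ is polar to a cyclic polytope. For $d=0$ take $\ell_l=1$. In all cases $Q_j$ has $U(d,j)$ vertices. By (4) and Lemma 4, the form (10) has $V(n,m)$ Morse points.

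*Polynomial offsets.* Identify $\mathbb R^d$ with the affine space of monic polynomials $p$ of degree $d$, and put $\ell_l(p)=p(l)$. These functions are in general position by polynomial interpolation.

**Lemma 5 (Concentration in one index).** *With polynomial offsets and small $\varepsilon$, the form (10) has the following vertices.*

1. *If $n=2k$, there are $B(m,k-1)$ vertices, all of index $k$.*
2. *If $n=2k+1$, there are $A(m,k)$ vertices of index $k$, whose values stay bounded as $\varepsilon\to0$. The values at all other vertices tend to $+\infty$.*

*Proof.* A vertex $v$ of $Q_j$ is a polynomial whose $d$ roots form a subset $J$ of $\{1,\dots,d+j\}$ and which is positive at the other $j$ points. This means that each of those points has an even number of roots to its right. Such sets $J$ correspond to distributions of $\lfloor d/2\rfloor$ pairs of roots among $j+1$ gaps, with one extra root in the leftmost gap if $d$ is odd. Hence $Q_j$ has $\binom{j+\lfloor d/2\rfloor}{j}$ vertices.

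Since $n+j$ exceeds all roots, $\ell_{n+j}(v)>0$. By Lagrange interpolation, the coefficients $w_l$ in the proof of Lemma 4 are

$$w_l=\prod_{l'\in J\setminus\{l\}}\frac{n+j-l'}{l-l'} .$$

They alternate in sign and are positive at the largest root. Thus $\iota=\lfloor d/2\rfloor$.

By Lemma 4, the index is $\lfloor d/2\rfloor+1$ for $j<m$ and $\lceil d/2\rceil$ for $j=m$. For $d=2k-1$ both equal $k$, and summing $2^j\binom{j+k-1}{j}$ gives $B(m,k-1)$. For $d=2k$, the vertices of index $k$ are the $2^m\binom{m+k}{m}$ vertices with $j=m$. The assertions on the values also follow from Lemma 4. $\square$

### The exact maxima

**Proposition 4 (Main result).** *Let $n\ge1$ and $m\ge0$. Among all forms (2) with $n$ variables, $s=n+m$ switching variables and $\operatorname{rank}Z=n$, the following maxima hold.*

**Stationary points:** *The maximal number of isolated Clarke stationary points is $V(n,m)$.*

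**Minimizers:** *The maximal number of strict local minimizers is $2^m$.*

**Saddles:** *For $0\le k\le n$, the maximal number of Morse points of index $k$ is*

$$A(m,\min\{k,n-k\})\ \text{ if }2k\ne n,\qquad B(m,k-1)\ \text{ if }2k=n .$$

**Sublevel sets:** *For $0\le q\le n-1$, the maximal reduced Betti number $r_q(\{\varphi\le t\})$ is*

$$B(m,q)\ \text{ if }2q\le n-2,\qquad A(m,n-1-q)\ \text{ if }2q\ge n-1 .$$

*Each maximum is attained by a form that satisfies LIKQ everywhere and all of whose stationary points are Morse points.*

*Proof.* The upper bounds follow from Lemmas 1 and 2 and Propositions 1–3. The cyclic offsets attain $V(n,m)$.

For the other maxima we use two operations. Adding $|x'|$ for a new variable $x'$ raises $n$ by one. It preserves $m$, LIKQ, and the vertices with their indices and values. Negating the objective replaces each index $k$ by $n-k$.

For $2k<n$, take the form of Lemma 5 in $2k+1$ variables and add variables up to $n$. It has $A(m,k)$ Morse points of index $k$. This includes $2^m$ strict local minimizers for $k=0$. Negation covers the indices above $n/2$. Part 1 of Lemma 5 covers $2k=n$.

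For the Betti numbers we apply Lemma 3. The forms below become generic after a small change of $a$, which keeps their vertices and indices and changes their values arbitrarily little.

If $2q\le n-2$, take the form of Lemma 5 in $2q+2$ variables and add variables. It has $B(m,q)$ vertices, all of index $q+1$. Choose $t$ below all their values.

If $2q\ge n-1$, put $k=n-1-q$, so that $2k+1\le n$. Take the form of Lemma 5 in $2k+1$ variables, add variables, and negate. For small $\varepsilon$ there is a level $t$ above which the only vertices are the $A(m,k)$ vertices of index $n-k=q+1$.

In both cases Lemma 3 gives equality.

In all these examples every vertex is a Morse point. Every edge contains a vertex, so the objective is nonconstant on all signature domains of positive dimension. By Lemma 1 there are no further stationary points. $\square$

The Mordukhovich stationary points of a piecewise linear function are the limits of its local minimizers. An isolated one is therefore a strict local minimizer. So the maximal number of isolated Mordukhovich stationary points is also $2^m$, compared with $V(n,m)$ for Clarke's concept.

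**Corollary 1 (Dimension-free bound).** *A form with $s$ switching variables has fewer than $(1+\sqrt2)^s$ isolated stationary points, whatever the number of variables. The base cannot be lowered, even at the cost of a constant factor.*

*Proof.* Put $\rho=1+\sqrt2$, so that $2\rho^{-1}+\rho^{-2}=1$. The binomial theorem gives $A(m,k)\le\rho^{m+2k}$, and clearly $B(m,k)<2A(m,k)$ for $k\ge0$. Hence $V(n,m)<4\rho^{s-2}$ for even $n$, and $V(n,m)<2\rho^{s-1}+2\rho^{s-3}$ for odd $n$. Both bounds are below $\rho^s$.

Conversely, $\sum_kA(s-1-2k,k)$ is the coefficient of $\xi^{s-1}$ in $(1-2\xi-\xi^2)^{-1}$, which is of order $\rho^s$. The sum has at most $s$ terms. By Lemma 5, each term counts Morse points of some form with $s$ switching variables. $\square$

### Application to Nesterov's variant

The function (1) has many stationary points although it is a norm up to a change of variables. This can be combined with the extremal construction at the cost of one dimension.

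**Proposition 5 (Spurious stationary points).** *For $n\ge2$ and $m\ge0$ there is a form in $\mathcal F(n,m)$ that satisfies LIKQ everywhere, has exactly $V(n-1,m)$ stationary points, and has the objective $\psi(x)=\|G(x)\|_1$ for a piecewise linear homeomorphism $G$ of $\mathbb R^n$. In particular, only one of its stationary points is a local minimizer.*

*Proof.* Let $\Phi$ be the objective of (10) in $\mathcal F(n-1,m)$ with cyclic offsets. Write $x=(x',x_n)$. For generic weights $\omega_l>0$ and large $\Gamma$ put

$$\psi(x)=\sum_{l<n}\omega_l|x_l|+\Gamma\,|x_n-\Phi(x')| .$$

This is $\|G(x)\|_1$ for the homeomorphism

$$G(x)=\big(\omega_1x_1,\dots,\omega_{n-1}x_{n-1},\ \Gamma(x_n-\Phi(x'))\big).$$

The $x_l$ with $l<n$ are already switching variables of $\Phi$, so only $x_n-\Phi(x')$ is new. It is the only switching variable that depends on $x_n$, so LIKQ persists. The vertices are the $V(n-1,m)$ points $(v,\Phi(v))$, where $v$ is a vertex of $\Phi$.

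At such a point, the limiting gradients of $\psi/\Gamma$ are

$$\pm(-g_\tau,1)+O(1/\Gamma),$$

where $g_\tau$ runs through the limiting gradients of $\Phi$ at $v$. By Lemma 1 these $g_\tau$ affinely span $\mathbb R^{n-1}$. So zero is interior to the convex hull of the vectors $\pm(-g_\tau,1)$. For large $\Gamma$, every vertex is therefore stationary.

Now consider a signature domain of positive dimension. If the new switching variable is inactive there, then $\partial\psi/\partial x_n=\pm\Gamma$. Otherwise the domain is the graph of $\Phi$ over a signature domain of $\Phi$ of positive dimension. On it the signs of $x_1,\dots,x_{n-1}$ are fixed, so $\psi=\sum_l\omega_l|x_l|$ is nonconstant for generic $\omega$. In either case, Lemma 1 shows that the domain contains no stationary point. $\square$

Nesterov's function has $m=n-1$. The following table compares the numbers of isolated stationary points for this value of $m$.

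| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Nesterov's variant, $2^{n-1}$ | 2 | 4 | 8 | 16 | 32 |
| Proposition 5, $V(n-1,n-1)$ | 3 | 13 | 63 | 257 | 1343 |
| Maximum over all forms, $V(n,n-1)$ | 5 | 23 | 97 | 479 | 2045 |

Since $A\le B<2A$, the last two rows are both within constant factors of $2^n\binom{\lfloor3n/2\rfloor}{n}$. By Stirling's formula they are of order $27^{n/2}/\sqrt n$. Thus Proposition 5 raises Nesterov's base from $2$ to $3\sqrt3\approx5.196$, and no form of the same size does better by more than a constant factor.

## 5 Summary and Outlook

For piecewise linear objectives in abs-normal form with $\operatorname{rank}Z=n$, we have determined the exact maxima of the numbers of isolated stationary points, strict local minimizers and Morse points of each index, and of the individual Betti numbers of sublevel sets. The upper bounds come from applying polytope inequalities cell by cell. All of them are attained by the family (10), after adding variables or changing sign. In particular, violating LIKQ never increases any of these maxima.

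Two questions remain open. First, the forms (10) have switching depth $m+1$, whereas Nesterov's function has depth two. Our upper bounds apply at every depth, but we do not know the exact maxima when the depth is prescribed. Second, for objectives of the type $\|G(x)\|_1$ with a homeomorphism $G$, the maximal number of isolated stationary points lies between $V(n-1,m)$ and $V(n,m)$. We have not determined its exact value.
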